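# Sharp Asymptotic Constants for Frank–Wolfe in Terms of the Curvature at the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line search or short steps, the Frank–Wolfe (FW) algorithm minimizes a smooth, strongly convex function over a $p$-uniformly convex set at rate $O(T^{-p/(p-1)})$. Halbey, Roux and Pokutta attained this order for $p\ge3$, with an explicit constant, by a trajectory that zigzags in the planar $\ell_p$ ball. We determine how much slower FW can be. For every $p>2$ we find the supremum of $\limsup_T T^{p/(p-1)}(f(x_T)-f(x^*))$ over all starting points and all finite-dimensional Euclidean instances whose objective is $C^2$ near the optimum. It is expressed through the smoothness and strong convexity constants and a pointwise curvature of the set at the optimum. For $p\le3$ the planar zigzag is a worst case. For $p>3$ it is not: we construct convex bodies with an asymptotic spiral symmetry that come arbitrarily close to the true constant, which is larger by a factor tending to $4$ as $p\to\infty$. For projecting $e_1$ onto the $\ell_p$ ball in $\mathbb R^d$, we show that the worst constant over all starting points is exactly $(d-1)^{(p-2)/(p-1)}$ times the planar one.

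## 1 Introduction

The Frank–Wolfe algorithm (Frank and Wolfe, 1956) addresses
$$\min_{x\in\mathcal C}f(x)$$
for smooth convex $f$ and compact convex $\mathcal C\subset\mathbb R^d$. It accesses $\mathcal C$ through a linear minimization oracle (LMO), whose answers we call atoms. Throughout, $p>2$ and $q=p/(p-1)$.

For strongly convex $f$ and $p$-uniformly convex $\mathcal C$, the primal gap $h_T=f(x_T)-f(x^*)$ is $O(T^{-q})$ under exact line search or short steps (Kerdreux et al., 2021). Halbey et al. (2026b) studied $f(x)=\|x-e_1\|^2$ on the unit $\ell_p$ ball $B_p$ with $p\ge3$. They found a planar trajectory that alternates between the two sides of the first axis and satisfies
$$h_T\sim A_pT^{-q},\qquad A_p:=\Big(\frac{p+1}{p}\Big)^2\Big(\frac q4\Big)^{q}.$$

This settles the exponent. It does not tell us whether alternation is the slowest behavior of FW, or whether another start, another dimension or another set of the same curvature gives a stronger lower bound. We answer these questions. The answer involves a second constant,
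$$R_p:=q^{\,q-2}(p-1)^{-2/(p-1)},$$
which equals $A_p$ at $p=3$ and is larger otherwise.

**Contributions.** All results concern exact line search or short steps on a fixed instance as $T\to\infty$. Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $k$ be the curvature of $\mathcal C$ at $x^*$ (Definition 2). Put
$$S:=\frac12\Big(\frac{L^p}{\mu k^2}\Big)^{1/(p-1)}.$$
The planar example above has $S=1$.

- For $p>3$ we construct $p$-uniformly convex bodies and quadratic objectives for which $\lim T^qh_T/S$ is arbitrarily close to $R_p$. The dimension depends on $p$ and on the desired closeness, but not on $T$ (Theorem 4).
- For objectives that are $C^2$ near $x^*$, we prove that the supremum of $\limsup T^qh_T/S$ is exactly $A_p$ for $2<p\le3$ and exactly $R_p$ for $p\ge3$ (Theorem 5).
- For projecting $e_1$ onto $B_p\subset\mathbb R^d$, we prove that the largest value of $\limsup T^qh_T$ over all starts is $(d-1)^{(p-2)/(p-1)}A_p$. For $p>3$ an open set of starts attains it (Theorem 6).

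| $p$ | $3$ | $4$ | $5$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
| $A_p$ (Halbey et al., 2026b) | 0.408 | 0.361 | 0.336 | 0.292 | $1/4$ |
| $R_p$ (Theorems 4 and 5) | 0.408 | 0.397 | 0.423 | 0.559 | $1$ |

*Table 1: The previous lower bound and the sharp asymptotic constant, in units of $S\,T^{-q}$.*

**Related work.**

*Upper bounds.* Garber and Hazan (2015) proved the rate $O(T^{-2})$ for strongly convex objectives and sets, and Kerdreux et al. (2021) extended it to uniformly convex sets. Both bound the progress of a single step. Our bound $R_p$ is an optimized form of their argument, while the bound $A_p$ requires an argument over many steps. Our curvature is the local dual sharpness inequality of Pokutta (2026a), taken in the limit at the single point $x^*$. Local conditions at the optimum go back to Dunn (1979).

*Lower bounds.* Halbey et al. (2026a) proved $\Omega(T^{-2})$ on the Euclidean ball and asked how the rate depends on the problem parameters. Pokutta (2026b) obtained infinite slow trajectories on the disk. The closest work is Halbey et al. (2026b), whose scaled coordinate and limiting map we use in Lemma 7. Pokutta (2026c, Section 3) reports that a companion paper also attains the order $T^{-q}$ on planar $\ell_p$ balls. We have not seen that paper, and we claim no novelty for the existence of slow planar trajectories when $2<p<3$.

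*Adjacent settings.* General LMO methods have a different complexity (Grimmer and Liu, 2026), with optimal dimension-free exponent $(p+2)/(p-1)$ (Pokutta, 2026c). Performance estimation computes worst cases numerically for short horizons (Taylor et al., 2017; Luner and Grimmer, 2024). From that literature we borrow the idea of prescribing the iterates first and interpolating an instance afterwards.

**Preliminaries.** Unmarked norms are Euclidean, and $\kappa:=2/q=2-2/p$.

**Definition 1** (Kerdreux et al., 2021). A set $\mathcal C$ is *$p$-uniformly convex* if, for some $\alpha>0$, it contains the ball of radius $\alpha\eta(1-\eta)\|x-x'\|^p$ around $\eta x+(1-\eta)x'$ for all $x,x'\in\mathcal C$ and $\eta\in[0,1]$.

If $n$ is a unit outer normal at $v\in\partial\mathcal C$, letting $\eta\to0$ gives
$$\langle n,v-x\rangle\ge\alpha\|v-x\|^p\qquad(x\in\mathcal C).\tag{1}$$

**Definition 2.** The *curvature of order $p$* at $x^*\in\partial\mathcal C$ is
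$$k:=q\,\liminf\frac{\langle n,v-x^*\rangle}{\|v-x^*\|^p}\in[q\alpha,\infty],$$
where $v\to x^*$ in $\partial\mathcal C\setminus\{x^*\}$ and $n$ ranges over the unit outer normals at $v$.

The factor $q$ gives the surface $u=k\|w\|^p/p$ curvature $k$ at the origin. In particular, the planar ball $B_p$ has $k=1$ at $e_1$.

We call an instance in dimension $d\ge2$ *admissible* if:

- $\mathcal C$ is a compact $p$-uniformly convex body;
- $f$ is $L$-smooth, $\mu$-strongly convex, and $C^2$ near $x^*$;
- $x^*\in\partial\mathcal C$ and $\nabla f(x^*)=0$.

The last condition only excludes instances with $T^qh_T\to0$. Indeed, convergence is linear for interior $x^*$ (Guélat and Marcotte, 1986), and $h_T=O(T^{-p/(p-2)})$ if $\nabla f(x^*)\ne0$ (Kerdreux et al., 2021).

## 2 The sharp constant for uniformly convex sets

Starting from $x_0\in\mathcal C$, FW computes
$$v_t\in\arg\min_{v\in\mathcal C}\langle\nabla f(x_t),v\rangle,\qquad d_t=v_t-x_t,\qquad x_{t+1}=x_t+\gamma_td_t.$$
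Write $g_t=-\langle\nabla f(x_t),d_t\rangle$. Exact line search minimizes $f(x_t+\gamma d_t)$ over $\gamma\in[0,1]$. The short step is $\gamma_t=\min\{1,g_t/(L\|d_t\|^2)\}$. Under both rules $h_t$ decreases to zero.

We first explain informally where the two constants come from. Take $f(x)=\|x-x^*\|^2$, $k=1$ and $r=\|x_t-x^*\|$. Describe the atom $v_t$ by three numbers:

- $z=\|v_t-x^*\|^p/r$;
- the distance $\sigma r$ from $x^*$ to the supporting hyperplane at $v_t$;
- the depth $br$ of $v_t$ below the supporting hyperplane at $x^*$.

To leading order, curvature forces $\sigma\ge z/q$ and $b\ge z/p$. The step size is $\gamma\approx r^\kappa(1+\sigma)z^{-2/p}$, so $\log h_t$ falls by about $\gamma(1+\sigma)\ge r^\kappa\Gamma(z)$, where
$$\Gamma(z):=(1+z/q)^2z^{-2/p}.$$
The logarithm of the iterate's depth falls by about $\gamma(1-b)$. On a slow trajectory this depth is close to $\sqrt{h_t}$, so on average $1+\sigma=2(1-b)$. This allows only $z\le z_a$, whereas $\Gamma$ has its unique minimum at $z_r$. Here
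$$z_a:=\frac p{p+1},\qquad z_r:=\frac p{(p-1)^2}.$$
Direct evaluation gives
$$\Gamma(z_a)=4z_a^{\kappa},\qquad A_p=\Big(\frac q{\Gamma(z_a)}\Big)^q,\qquad R_p=\Big(\frac q{\Gamma(z_r)}\Big)^q.\tag{2}$$

For $p<3$ we have $z_a<z_r$, so the minimum is out of reach. For $p>3$, reaching it requires atoms with $\sigma=z/q$ and $b>z/p$. A $p$-homogeneous boundary has no such atoms, since Euler's identity gives $\sigma=(p-1)b$. We therefore use a boundary that rotates as it is rescaled, which adds a term to that identity.

### 2.1 Construction of the spiral body

We need two commuting isometries. The first, $P$, advances a trajectory by one iteration. The second, $\exp(s\Omega)$, turns it as its distance from the optimum shrinks like $e^{-s}$.

**Lemma 3.** *Let $p>3$, $\beta=(p-3)/2$ and $\Xi\ge1$. There are a finite-dimensional Euclidean space $E$, an orthogonal map $P$ with $P^K=I$ for some $K\in\mathbb N$, a skew-symmetric map $\Omega$ commuting with $P$, and vectors $a,y\in E$ such that*
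$$\|a\|=1,\qquad\|y\|\le p,\qquad(I-P)y=(p-1)a,\qquad P^ja\ne a\ \text{ for }j\not\equiv0\pmod K.$$
*With $Q_{j,\xi}:=P^j\exp(\xi\Omega)$, they satisfy*
$$M(j,\xi):=\langle y-a,Q_{j,\xi}a\rangle\le\beta e^{-\xi/q}\qquad(j\in\mathbb Z,\ |\xi|\le\Xi).\tag{3}$$
*Moreover, $\langle y,a\rangle=(p-1)/2$ and $\langle y,\Omega a\rangle=-\beta/q$.*

We work in coordinates $(u,w)\in\mathbb R\times E$ with $f=(\mu u^2+L\|w\|^2)/2$. We place the iterates on $K$ spirals and extend each step to an atom. A linear differential equation chooses the extension so that each curve of atoms is orthogonal to the corresponding gradients. Inequality (3) then puts all atoms on the boundary of a set
$$\mathcal C=\Big\{(u,w):\ u\ge\frac\lambda p\|w\|^p+\chi(w),\ \ u^2+\|w\|^2\le1\Big\},\tag{4}$$
where $\chi$ is convex and $\lambda<1$ is as close to $1$ as we wish. Thus the slowdown comes from *adding* a convex term to the model boundary $\lambda\|w\|^p/p$.

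### 2.2 Establishing the sharp constant

The construction gives the following lower bound. All proofs are in Appendix A.

**Theorem 4.** *Let $p>3$, $0<\mu\le L$ and $\lambda\in(0,1)$, and fix exact line search or short steps. There is an admissible instance with quadratic objective and curvature $k\in[\lambda,1]$, in a dimension depending only on $p$ and $\lambda$, such that for a suitable start*
$$h_T\sim\frac{R_p}2\Big(\frac{L^p}\mu\Big)^{1/(p-1)}T^{-q}.$$
*In particular, $\lim T^qh_T\ge\lambda^{2/(p-1)}R_pS$.*

No further improvement is possible, and for $p\le3$ the planar constant is already optimal.

**Theorem 5.** *Let $p>2$ and $0<\mu\le L$, and fix exact line search or short steps. Every admissible instance and every start satisfy*
$$\limsup_{T\to\infty}T^qh_T\le\begin{cases}A_pS,&2<p\le3,\\ R_pS,&p\ge3.\end{cases}$$
*For each $p$, $\mu$ and $L$, the factor in front of $S$ is the smallest possible. For $2<p\le3$ it is attained on the planar ball $B_p$.*

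So within the range $p\ge3$ of Halbey et al. (2026b), their example is a worst case for its curvature exactly when $p=3$.

## 3 Extension to $\ell_p$ balls in every dimension

We now keep their instance and vary only the start:
$$\min_{x\in B_p\subset\mathbb R^d}\|x-e_1\|^2.\tag{5}$$
Here $L=\mu=2$, and the two step-size rules agree.

**Theorem 6.** *For problem (5) with $p>2$ and $d\ge2$,*
$$\max_{x_0\in B_p}\ \limsup_{T\to\infty}T^qh_T=(d-1)^{(p-2)/(p-1)}A_p.$$
*Some start attains this value as a limit. For $p>3$, all starts in a nonempty open set do.*

Hence the initialization of Halbey et al. (2026b) is asymptotically a slowest one in the plane. For $d\ge3$, spreading the displacement equally over the last $d-1$ coordinates is slower, by a factor that is unbounded in $d$.

For $p>3$ the upper bound does not follow from Theorem 5. It rests on an inequality between consecutive atoms of $B_p$, which forces the time average of $z$ to be at least $z_a$.

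## 4 Conclusion

For admissible instances we determined the worst asymptotic constant of FW in terms of $L$, $\mu$ and the curvature at the optimum. Planar alternation is extremal for $2<p\le3$. For $p>3$ it is beaten by spiral bodies, on which the one-step estimate is asymptotically as tight as we wish.

**Open questions.** Our bodies approach $R_p$ in growing dimension. We do not know whether $R_p$ is attained for $p>3$, or what the sharp constant is in a prescribed dimension. Since $k\ge q\alpha$, Theorem 5 also gives a bound in terms of the global modulus $\alpha$, which we do not claim to be sharp. Instances that depend on $T$ and objectives that are not $C^2$ near $x^*$ are not covered.

## A Proofs

### A.1 The spiral body

**Proof of Lemma 3.** We combine three blocks.

*A block that separates iterations.* Fix an even $\ell>1/\beta$ and let $K=3\ell$. Let $P_1$ be the cyclic shift $f_i\mapsto f_{i+1}$ of an orthonormal basis $f_0,\dots,f_{K-1}$ of $\mathbb R^K$. Put
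$$a_1=\ell^{-1/2}\sum_{0\le i<\ell}(-1)^if_i,\qquad y_1=(p-1)\ell^{-1/2}\sum_{0\le i<\ell,\ i\text{ even}}f_i.$$
Then $(I-P_1)y_1=(p-1)a_1$, and the nonzero entries of $\sqrt\ell\,(y_1-a_1)$ alternate between $p-2$ and $1$.

Let $r(j)=\langle y_1-a_1,P_1^ja_1\rangle$, with $j$ represented in $[-K/2,K/2]$. If $|j|\ge\ell$, then $r(j)=0$. For even $|j|<\ell$, we have $r(j)=\beta(1-|j|/\ell)$. For odd $|j|<\ell$, the number $\ell\,r(j)$ is a sum of terms alternating between $1$ and $-(p-2)$, so it is at most $1$. Hence
$$r(0)=\beta,\qquad r(j)\le\bar r:=\max\{\beta(1-2/\ell),1/\ell\}<\beta\quad(j\not\equiv0).$$

*A block that separates scales.* On $(\mathbb R^2)^{\otimes2N}$, let $\exp(\xi\Omega_1)$ rotate every factor by the angle $\xi/\Xi$. The unit vector $o=(1,0)^{\otimes2N}$ satisfies $\langle o,\exp(\xi\Omega_1)o\rangle=\cos^{2N}(\xi/\Xi)$.

*A block that supplies the twist.* On $\mathbb C\cong\mathbb R^2$, let $P_2$ and $\Omega_2$ be multiplication by $e^{2\pi\mathrm i/3}$ and $\mathrm i\omega$. Put $a_2=1$ and
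$$y_2=\frac{p-1}{1-e^{2\pi\mathrm i/3}}=\frac{p-1}2+\mathrm i\beta',\qquad\beta'=\frac{p-1}{2\sqrt3}.$$

For $\zeta\in(0,1)$, let $E=(\mathbb R^K\otimes(\mathbb R^2)^{\otimes2N})\oplus\mathbb C$ and
$$P=(P_1\otimes I)\oplus P_2,\qquad\Omega=(I\otimes\Omega_1)\oplus\Omega_2,$$
$$a=(\sqrt{1-\zeta}\,a_1\otimes o,\ \sqrt\zeta\,a_2),\qquad y=(\sqrt{1-\zeta}\,y_1\otimes o,\ \sqrt\zeta\,y_2).$$
The properties listed before (3) are immediate. The identity $\|y-(p-1)a\|=\|y\|$ gives $\langle y,a\rangle=(p-1)/2$. With $\vartheta=2\pi j/3+\omega\xi$,
$$M(j,\xi)=(1-\zeta)\,r(j)\cos^{2N}(\xi/\Xi)+\zeta(\beta\cos\vartheta+\beta'\sin\vartheta),$$
and the second term is at most $\zeta p$.

Choose $\xi_1\in(0,1]$ with $\bar r<\beta e^{-\xi_1/q}$. Then choose $\zeta$ with
$$\zeta p\le\min\{\beta e^{-\xi_1/q}-\bar r,\ \tfrac12\beta e^{-\Xi/q}\},$$
and set $\omega=-\beta/(q\zeta\beta')$. This gives $\langle y,\Omega a\rangle=\partial_\xi M(0,0)=-\beta/q$. It also gives (3) for $j\not\equiv0$ and $|\xi|\le\xi_1$.

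For $N=1$, the function $\beta e^{-\xi/q}-M(0,\xi)$ has value zero, derivative zero and positive second derivative at $0$. It is therefore nonnegative for $|\xi|\le\xi_2$, for some $\xi_2\in(0,\xi_1]$. This remains true for all $N$, because $M(0,\xi)$ is nonincreasing in $N$.

Finally, choose $N$ with $\cos^{2N}(\xi_2/\Xi)\le\frac12e^{-\Xi/q}$. For $\xi_2\le|\xi|\le\Xi$ and all $j$ we get $M(j,\xi)\le\beta e^{-\Xi/q}\le\beta e^{-\xi/q}$. ∎

**Proof of Theorem 4.** Dividing $f$ and $L$ by $\mu$ leaves the iterates unchanged, so assume $\mu=1$. Choose $\Xi\ge1$, depending only on $p$ and $\lambda$, such that
$$\beta e^{-\xi}+\frac{1-\lambda}{2q}-(p+2)e^{-\xi/p}>0\qquad(|\xi|\ge\Xi).\tag{6}$$
Apply Lemma 3, and let $f(u,w)=(u^2+L\|w\|^2)/2$ on $\mathbb R\times E$. Along a descent direction $d=(d_u,d_w)$, the step size is
$$\min\Big\{1,\frac{-\langle\nabla f(x),d\rangle}{\nu d_u^2+L\|d_w\|^2}\Big\},\tag{7}$$
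where $\nu=\mu$ for exact line search and $\nu=L$ for short steps.

*Step 1: the iterates.* Let $c=(p-1)/q$. For $j\in\mathbb Z$ and large $s$, put $\varepsilon=e^{-\kappa s}$ and
$$y(j,s)=e^{-s/q}Q_{j,s}y,\qquad x(j,s)=ce^{-s}\big(1,-y(j,s)/L\big).$$
Then $\nabla f(x(j,s))=ce^{-s}(1,-y(j,s))$. We seek $\Delta$ such that $x=x(j,s)$ and $x^+=x(j+1,s+\Delta)$ satisfy
$$-\langle\nabla f(x),x^+-x\rangle=\nu(u^+-u)^2+L\|w^+-w\|^2.\tag{8}$$
With $y_\Delta=e^{-(1+1/q)\Delta}Q_{1,\Delta}y$, division by $u^2$ turns (8) into
$$(1-e^{-\Delta})-\nu(1-e^{-\Delta})^2=\frac\varepsilon L\langle y_\Delta,y_\Delta-y\rangle.$$
At $\Delta=0$ the inner product is $\frac12\|Py-y\|^2=(p-1)^2/2$. The implicit function theorem gives a solution that is analytic near $\varepsilon=0$, with
$$\Delta(\varepsilon)=\frac{(p-1)^2}{2L}\varepsilon+O(\varepsilon^2).\tag{9}$$

*Step 2: the atoms.* For a function $\tau(\varepsilon)$ to be chosen, define
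$$v(j,s)=x+\frac{x^+-x}{\gamma},\qquad\gamma=\frac{c(p-1)\varepsilon}{L\tau(\varepsilon)}.$$
By (8), rule (7) applied to the direction $v(j,s)-x$ returns exactly $\gamma$ whenever $0<\gamma<1$. Since $1+1/q=\kappa+1/p$, the components of $v(j,s)$ are
$$v_u=e^{-s}U(\varepsilon),\qquad v_w=e^{-s/p}Q_{j,s}W(\varepsilon),$$
where
$$U=c-\tau D_1,\quad W=\tau D_2-\frac{c\varepsilon}Ly,\quad D_1=\frac{L(1-e^{-\Delta})}{(p-1)\varepsilon},\quad D_2=\frac{y-y_\Delta}{p-1}.$$
The functions $D_1,D_2$ are analytic near $0$, with $D_1(0)=(p-1)/2$ and $D_2(0)=a$.

We choose $\tau$ to enforce the tangency condition
$$\partial_sv_u=\langle y(j,s),\partial_sv_w\rangle.\tag{10}$$
With primes denoting $d/d\varepsilon$, this reads
$$\kappa\varepsilon\,(\langle y,W\rangle-U)'+\langle y,(\tfrac1pI-\Omega)W\rangle-U=0,$$
which is a linear equation for $\tau$. At $\varepsilon=0$, the coefficient of $\varepsilon\tau'$ is $\kappa(p-1)=2c$ and the constant term is $-c$. The coefficient of $\tau$ is
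$$\frac{p-1}{2p}+\frac\beta q+\frac{p-1}2=c.$$
The equation thus has the form $\varepsilon\tau'+(\frac12+\varepsilon m_1)\tau=m_2$, with $m_1,m_2$ analytic and $m_2(0)=\frac12$. Setting $J(\varepsilon)=\exp\int_0^\varepsilon m_1$, we obtain the analytic solution
$$\tau(\varepsilon)=\frac1{J(\varepsilon)}\int_0^1r^{-1/2}(Jm_2)(\varepsilon r)\,dr.$$
It has $\tau(0)=1$. Consequently $U(0)=\beta+1/p$ and $W(0)=a$.

*Step 3: convex interpolation.* Define the analytic functions
$$X=U-\frac\lambda p\|W\|^p,\qquad b=y-\lambda\|W\|^{p-2}W,\qquad Z=\langle b,W\rangle-X.$$
They satisfy $X(0)=\beta+(1-\lambda)/p$, $b(0)=y-\lambda a$ and $Z(0)=(1-\lambda)/q$. Consider the affine functions
$$\ell_{j,s}(w)=e^{-s/q}\langle Q_{j,s}b(\varepsilon),w\rangle-e^{-s}Z(\varepsilon).$$
We claim that there is $\bar s$ such that, for all $j,\tilde\jmath$ and all $s,\tilde s\ge\bar s$, with $\tilde\varepsilon=e^{-\kappa\tilde s}$,
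$$\ell_{j,s}(v_w(\tilde\jmath,\tilde s))\le e^{-\tilde s}X(\tilde\varepsilon).\tag{11}$$
Equality holds for $(\tilde\jmath,\tilde s)=(j,s)$ by the definition of $Z$.

Put $i=\tilde\jmath-j$ modulo $K$ and $\xi=\tilde s-s$, so that $\tilde\varepsilon=\varepsilon e^{-\kappa\xi}$. The slack in (11), multiplied by $e^s$, is
$$F_\varepsilon(i,\xi)=e^{-\xi}X(\tilde\varepsilon)+Z(\varepsilon)-e^{-\xi/p}\langle b(\varepsilon),Q_{i,\xi}W(\tilde\varepsilon)\rangle.$$
For large $\bar s$ we have $X(\tilde\varepsilon)\ge\beta$, $Z(\varepsilon)\ge(1-\lambda)/(2q)$ and $\|b(\varepsilon)\|\|W(\tilde\varepsilon)\|\le p+2$. So (6) proves the claim for $|\xi|\ge\Xi$.

On $|\xi|\le\Xi$, each $F_\varepsilon(i,\cdot)$ converges in $C^2$ as $\varepsilon\to0$ to
$$F_0(i,\xi)=e^{-\xi/p}\big[\beta e^{-\xi/q}-M(i,\xi)\big]+(1-\lambda)\Big[\frac{e^{-\xi}}p+\frac1q-e^{-\xi/p}\langle a,Q_{i,\xi}a\rangle\Big].$$
The first bracket is nonnegative by (3). The second is at least $e^{-\xi}/p+1/q-e^{-\xi/p}$. This expression is positive for $\xi\ne0$ by the weighted AM–GM inequality, and it equals $\xi^2/(2pq)+O(\xi^3)$ near $0$. For $\xi=0$ and $i\ne0$, the second bracket is positive because $P^ia\ne a$.

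Thus $F_0$ vanishes only at $(0,0)$, and $\partial_\xi^2F_0(0,0)>0$. For every small $\varepsilon$ we have $F_\varepsilon(0,0)=0$, and (10) gives $\partial_\xi F_\varepsilon(0,0)=0$. Hence, for small $\varepsilon$, convexity gives $F_\varepsilon\ge0$ on a fixed neighborhood of $(0,0)$. Uniform convergence gives $F_\varepsilon>0$ on the rest of $\mathbb Z_K\times[-\Xi,\Xi]$. This proves (11).

*Step 4: the body.* Let
$$\chi=\sup_{j,\ s\ge\bar s}\ell_{j,s},\qquad\varphi(w)=\frac\lambda p\|w\|^p+\chi(w).$$
Letting $s\to\infty$ shows $\chi\ge0$. Since $b$ is bounded and $Z\ge(1-\lambda)/(2q)$, Young's inequality gives $\chi(w)\le C\|w\|^p$. By (11), $\ell_{j,s}$ supports $\chi$ at $v_w(j,s)$. Therefore
$$\varphi(v_w(j,s))=v_u(j,s),\qquad y(j,s)\in\partial\varphi(v_w(j,s)).\tag{12}$$
Define $\mathcal C$ by (4). Then $x^*=0\in\partial\mathcal C$ and $\nabla f(0)=0$.

To check uniform convexity, let $\psi(u,w)=u-\varphi(w)$. Clarkson's inequality states that
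$$\Big\|\frac{w+w'}2\Big\|^p+\Big\|\frac{w-w'}2\Big\|^p\le\frac{\|w\|^p+\|w'\|^p}2.$$
The gap in Jensen's inequality for $\|\cdot\|^p$ is concave in the weight $\eta$, so it is at least $2^{1-p}\eta(1-\eta)\|w-w'\|^p$. For $x,x'\in\mathcal C$ this yields, with constants $c_1,c_2>0$,
$$\psi(\eta x+(1-\eta)x')\ge\eta(1-\eta)\big(|\psi(x)-\psi(x')|+c_1\|w-w'\|^p\big)\ge c_2\eta(1-\eta)\|x-x'\|^p.$$
The last step uses $0\le\psi\le1$ on $\mathcal C$ and $|u-u'|\le|\psi(x)-\psi(x')|+C\|w-w'\|$. Since $\psi$ is Lipschitz on bounded sets and the Euclidean unit ball is $p$-uniformly convex, so is $\mathcal C$.

Near $0$, boundary points have the form $(\varphi(w),w)$, with normals proportional to $(-1,y')$ for $y'\in\partial\varphi(w)$. Convexity of $\chi$ and $\chi(0)=0$ give $\langle y',w\rangle-\varphi(w)\ge\lambda\|w\|^p/q$. Since $0\le\varphi(w)=O(\|w\|^p)$, we have $y'\to0$ as $w\to0$, and so $k\ge\lambda$. Along the atoms, $\langle y,W(0)\rangle-U(0)=1/q$ gives $k\le1$.

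*Step 5: the rate.* Choose $s_0\ge\bar s$ so large that, for all $s\ge s_0$, we have $\Delta>0$, $0<\gamma<1$ and $x(j,s),v(j,s)\in\mathcal C$. For $x(j,s)$ this is possible because $\varphi(w)=O(\|w\|^p)=o(u)$.

By (12) and strict convexity of $\varphi$, the unique LMO answer at $x(j,s)$ is $v(j,s)$. Hence FW started at $x(0,s_0)$ produces $x_t=x(t,s_t)$, where $s_{t+1}=s_t+\Delta(\varepsilon_t)$ and $\varepsilon_t=e^{-\kappa s_t}$. Since $\Delta$ is continuous and positive, $s_t\to\infty$. By (9),
$$\varepsilon_{t+1}^{-1}-\varepsilon_t^{-1}\to\frac{(p-1)^2}{qL}.$$
Therefore
$$h_T\sim\frac{c^2}2\varepsilon_T^q\sim\frac{c^2}2\Big(\frac{qL}{(p-1)^2T}\Big)^q=\frac{R_p}2L^qT^{-q}.\qquad∎$$

### A.2 Alternating trajectories

The next lemma extends the main theorem of Halbey et al. (2026b) to $p>2$ and $\mu\le L$. A shooting argument of Ważewski type replaces their contraction estimate.

**Lemma 7.** *On $B_p\subset\mathbb R^2$, write $u=1-x_1$ and $w=x_2$, and let $f=(\mu u^2+Lw^2)/2$. For either step-size rule, some start gives $h_T\sim\frac{A_p}2(L^p/\mu)^{1/(p-1)}T^{-q}$.*

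*Proof.* Put $y=L|w|/(\mu u^{1+1/q})$. By the equality case of Hölder's inequality, the atom has coordinates
$$v_u=1-(1+y^qu)^{-1/p},\qquad v_w=-\operatorname{sign}(w)\,y^{q-1}u^{1/p}(1+y^qu)^{-1/p}.$$
Insert these into (7). As $u\to0$, uniformly for $y$ in compact subsets of $(0,p^{1/q})$,
$$\gamma\sim\frac\mu Lu^\kappa\Big(1+\frac{y^q}q\Big)y^{2-2q},\qquad\frac{u^+}u=1-\gamma\Big(1-\frac{y^q}p+o(1)\Big),\qquad y^+=F(y)+o(1),\tag{13}$$
where $F(y)=y^{1-q}-y/p$.

The map $F$ is decreasing and has the fixed point $Y=z_a^{1/q}$. Its second iterate $F^2$ is increasing and analytic. It is not the identity, since it is unbounded as $y\uparrow p^{1/q}$. So there is an interval $I=[y_-,y_+]$ with $Y$ in its interior and $I\cup F(I)\subset(0,p^{1/q})$, in which $Y$ is the only fixed point of $F^2$.

Since $F$ exchanges the two sides of $Y$ and commutes with $F^2$, the map $F^2$ moves both endpoints of $I$ inward or both outward. Fix a small $u_0$. All starts with $y_0\in I$ are feasible, and $u_t$ decreases while the even iterates $y_{2t}$ stay in $I$.

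In the inward case they always stay in $I$. In the outward case, an even iterate at an endpoint leaves through that endpoint two steps later. Hence the values $y_0$ that first leave to the left, and those that first leave to the right, form disjoint, nonempty, relatively open subsets of $I$. As $I$ is connected, some $y_0$ never leaves.

Along such a trajectory $u_t\to0$ and $y_{2t+2}=F^2(y_{2t})+o(1)$. Since $F^2$ is continuous and increasing, both $\limsup y_{2t}$ and $\liminf y_{2t}$ are fixed points of it. Thus $y_t\to Y$. Now (13) gives $u_{t+1}^{-\kappa}-u_t^{-\kappa}\to\mu\Gamma(z_a)/(qL)$. The claim follows from $h_t\sim\mu u_t^2/2$ and (2). ∎

### A.3 The upper bound

Fix an admissible instance and translate it so that $x^*=0$. Let $\sigma(n)=\max_{v\in\mathcal C}\langle n,v\rangle\ge0$ be the support function.

**Lemma 8.** *Let $0<k_1<k$. For all $v\in\partial\mathcal C$ close enough to $0$, all unit normals $n$ at $v$ and all unit normals $n^*$ at $0$,*
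$$\langle n,v\rangle\ge\frac{k_1}q\|v\|^p,\qquad-\langle n^*,v\rangle\ge\frac{k_1}p\|v\|^p.$$

*Proof.* The first inequality follows from Definition 2. By strict convexity, $\sigma$ is $C^1$ away from $0$, and $\nabla\sigma(m)$ is the maximizer in direction $m$. In particular $\nabla\sigma(n^*)=0$. By uniform continuity and $k_1<k$, there is $\tau_0>0$, independent of $n^*$, such that
$$\sigma(m)\ge\frac{k_1}q\|\nabla\sigma(m)\|^p\qquad(\|m-n^*\|\le\tau_0).$$
For $v\neq0$, the function $\psi(\tau)=\sigma(n^*+\tau v/\|v\|)$ thus satisfies $\psi(0)=0$ and $\psi'\le(q\psi/k_1)^{1/p}$ on $[0,\tau_0]$. Integrating gives
$$\langle n^*,v\rangle+\tau\|v\|\le\psi(\tau)\le k_1^{1-q}\tau^q/q.$$
Take $\tau=k_1\|v\|^{p-1}$. ∎

We may assume $h_t>0$ for all $t$. Let $H=\nabla^2f(0)$ and $n_t=-\nabla f(x_t)/\|\nabla f(x_t)\|$, and define
$$\rho_t=\sqrt{2h_t/\mu},\quad\varepsilon_t=\frac\mu L\rho_t^\kappa,\quad z_t=\frac{\|d_t\|^p}{\rho_t},\quad\theta_t=\frac{g_t}{2h_t},\quad\delta_t=1-\frac{h_{t+1}}{h_t}.$$
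Strong convexity gives $\|x_t\|\le\rho_t$ and $\|\nabla f(x_t)\|\ge\mu\rho_t$. Under both rules,
$$\theta_t\ge1-o(1)+\frac{\sigma(n_t)}{\rho_t},\qquad\gamma_t\ge\min\{1,\varepsilon_t\theta_tz_t^{-2/p}\},\qquad\delta_t\ge(1-o(1))\gamma_t\theta_t.\tag{14}$$

The first inequality uses $\langle\nabla f(x_t),x_t\rangle=(2+o(1))h_t$. The second says that $\gamma_t$ is at least the short step. For short steps, the third is the descent lemma. For line search, $\gamma\mapsto f(x_t+\gamma d_t)$ has second derivative $(1+o(1))\langle d_t,Hd_t\rangle$ on $[0,\gamma_t]$ and nonpositive derivative at $\gamma_t$. So $\gamma_t\langle d_t,Hd_t\rangle\le(1+o(1))g_t$, and the decrease is at least $(\frac12-o(1))\gamma_tg_t$.

Fix a small $\eta>0$. The *window* at $t$ consists of the indices $t\le j<t+N$, where $N=\lceil\eta/\varepsilon_t\rceil$. Call it *slow* if $\log(h_t/h_{t+N})\le4\eta$. In what follows, $t$ is large depending on $\eta$, and $o(1)$ refers to $t\to\infty$ at fixed $\eta$. Constants in $O(\cdot)$ depend only on the instance.

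**Lemma 9.**

*(a) In a slow window, $\sum_j\gamma_j\theta_j=O(\eta)$, and each index $j$ satisfies*
$$\varepsilon_j=(1+O(\eta))\varepsilon_t,\qquad\varepsilon_j\theta_jz_j^{-2/p}\le\gamma_j<1,\qquad\|v_j\|^{2p-2}=O(\eta).$$

*(b) Let $0<\Gamma_0\le4$. Suppose that, for every small $\eta$, all sufficiently late slow windows satisfy $\log(h_t/h_{t+N})\ge(\Gamma_0-O(\sqrt\eta))\eta$. Then*
$$\limsup T^qh_T\le\frac12\Big(\frac q{\Gamma_0}\Big)^q\Big(\frac{L^p}\mu\Big)^{1/(p-1)}.$$

*Proof.* (a) Slowness gives the estimate on $\varepsilon_j$ and $\sum_j\delta_j\le4\eta$. By (14), $\sum_j\gamma_j\theta_j=O(\eta)$. Hence $\gamma_j<1$, and the lower bound on $\gamma_j$ follows.

If $\|v_j\|\ge\rho_j$, then $\|d_j\|\le2\|v_j\|$. By (1), $\rho_j\theta_j\ge\sigma(n_j)\ge\alpha\|v_j\|^p$, so
$$\gamma_j\theta_j\ge\frac\mu L\frac{(\rho_j\theta_j)^2}{\|d_j\|^2}\ge\frac{\mu\alpha^2}{4L}\|v_j\|^{2p-2}.$$
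Otherwise $\|v_j\|<\rho_j=o(1)$.

(b) Windows that are not slow satisfy the hypothesis trivially. Write $\Gamma_1=\Gamma_0-O(\sqrt\eta)$. Since $\varepsilon_t$ is proportional to $h_t^{1/q}$,
$$\varepsilon_{t+N}^{-1}-\varepsilon_t^{-1}\ge\frac{\Gamma_1\eta}{q\varepsilon_t}\ge\frac{\Gamma_1}q(N-1).$$
Sum over consecutive windows starting at $t_0<t_1<\cdots$. As $N\to\infty$, we get $\limsup t_i\varepsilon_{t_i}\le q/\Gamma_1$. For $t_i\le T<t_{i+1}$ we have $T\varepsilon_T\le t_i\varepsilon_{t_i}+\eta$. Let $\eta\to0$ and use $h_T=\frac\mu2(L\varepsilon_T/\mu)^q$. ∎

**Proof of Theorem 5.** Sharpness follows from Lemma 7 and Theorem 4.

For the upper bound, replace $(\mathcal C,f)$ by $(r\mathcal C,r^2f(\cdot/r))$. This preserves $L$ and $\mu$, multiplies $h_t$ by $r^2$, and multiplies $k$ by $r^{1-p}$. Letting $r\uparrow k^{1/(p-1)}$, it suffices to assume $k>1$ and prove the bound with $S$ evaluated at $k=1$.

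Fix $k_1\in(1,k)$ and a slow window. We have $\|d_j\|^p\le k_1\|v_j\|^p+O(\rho_j^p)$. Lemmas 8 and 9(a) therefore give, for every unit normal $n^*$ at $0$,
$$\frac{\sigma(n_j)}{\rho_j}\ge\frac{z_j}q-o(1),\qquad\frac{-\langle n^*,v_j\rangle}{\rho_j}\ge\frac{z_j}p-o(1).\tag{15}$$
With (14) this yields $\theta_j\ge(1-o(1))(1+z_j/q)$. Hence $\sum_j\gamma_j(1+z_j)=O(\eta)$, and
$$\gamma_j\ge(1-O(\eta))\,\varepsilon_t(1+z_j/q)z_j^{-2/p},\qquad\delta_j\ge(1-O(\eta))\,\gamma_j(1+z_j/q).\tag{16}$$
In particular, $\log(h_t/h_{t+N})\ge\sum_j\delta_j\ge(1-O(\eta))\,\eta\,\Gamma(z_r)$. Lemma 9(b) and (2) give the bound $R_p$.

Now let $p\le3$. We improve $\Gamma(z_r)$ to $\Gamma(z_a)$.

*Step 1: an aligned iterate.* Among the first $\lceil\eta N\rceil$ indices of the window, some $i$ has $\delta_i\le4/N\le4\varepsilon_t/\eta$. On the other hand, $\delta_i\ge\frac12\varepsilon_t\theta_i^2z_i^{-2/p}$ and $z_i\le2q\theta_i$. Thus $\theta_i^\kappa=O(1/\eta)$, and $\sigma(n_i)\le\rho_i\theta_i=o(1)$.

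By compactness of the unit sphere, there is a unit vector $n^*$, depending on the window, with $\sigma(n^*)=0$ and $\|n_i-n^*\|=o(1)$. Put
$$u_j=-\langle n^*,x_j\rangle,\qquad\omega=\sqrt{2\langle n^*,H^{-1}n^*\rangle}.$$
Since $h_j=(\frac12+o(1))\langle x_j,Hx_j\rangle$, Cauchy–Schwarz gives $u_j\le(1+o(1))\,\omega\sqrt{h_j}$ for all $j\ge t$. At $j=i$ this is an asymptotic equality, because $x_i=-\|\nabla f(x_i)\|(H^{-1}n^*+o(1))$. With $\Lambda=\log(h_i/h_{t+N})$, it follows that
$$\log(u_{t+N}/u_i)\le-\Lambda/2+o(1).$$

*Step 2: the depth balance.* From here on, sums run over $i\le j<t+N$. Since $u_{j+1}\ge(1-\gamma_j)u_j$, we have $0<u_j\le\rho_j$. So (15) gives
$$u_{j+1}/u_j\ge1-\gamma_j\big(1-z_j/p+o(1)\big).$$
Take logarithms and sum. The second-order terms total $O(\eta^2)$. Together with Step 1 and (16),
$$\sum\gamma_j(1+z_j/q)-O(\eta^2)\le\Lambda\le2\sum\gamma_j(1-z_j/p)+O(\eta^2).$$
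As $1/q+2/p=1/z_a$, we conclude that $\sum\gamma_j(z_j/z_a-1)\le O(\eta^2)$.

*Step 3: combining the estimates.* Let $B=2z_a(3-p)/p\ge0$ and $\vartheta=(5-p)/(2p)\in(0,1)$. By Step 2,
$$\Lambda\ge\sum\gamma_j\big[1+z_j/q+B(z_j/z_a-1)\big]-O(\eta^2).$$
Using $1+z_a/q=2z_a$, the weighted AM–GM inequality gives
$$1+z/q+B(z/z_a-1)=2z_a(1-\vartheta+\vartheta z/z_a)\ge2z_a(z/z_a)^\vartheta,$$
$$1+z/q\ge2z_a(z/z_a)^{1/(2q)}.$$
The two exponents add up to $2/p$. By (16), each summand is therefore at least $(1-O(\eta))\varepsilon_t\Gamma(z_a)$. There are at least $(1-\eta)N$ summands, so
$$\log(h_t/h_{t+N})\ge\Lambda\ge(\Gamma(z_a)-O(\eta))\,\eta.$$
Lemma 9(b) and (2) give the bound $A_p$. ∎

### A.4 The $\ell_p$ ball

**Proof of Theorem 6.** Put $m=d-1$.

*Attainment.* By symmetry, FW preserves the plane of points $(1-u,m^{-1/p}w\mathbf 1)$. On this plane the constraint is $|1-u|^p+|w|^p\le1$ and the objective is $u^2+m^{1-2/p}w^2$. Lemma 7 with exact line search, $\mu=2$ and $L=2m^{1-2/p}$ gives the limit $m^{(p-2)/(p-1)}A_p$.

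*An open set of starts for $p>3$.* For $x=(1-u,w)$ with $w\in\mathbb R^m$, let $y_i=|w_i|/u^{1+1/q}$. Near $\bar y=(z_a/m)^{1/q}\mathbf 1$, the computation behind (13) gives, uniformly as $u\to0$,
$$\gamma\sim c(y)u^\kappa,\qquad\frac{u^+}u=1-\gamma\Big(1-\frac{\|y\|_q^q}p+o(1)\Big),\qquad y_i^+=c(y)y_i^{q-1}-y_i+o(1),$$
where $c(y)=(1+\|y\|_q^q/q)/\sum_iy_i^{2q-2}$.

The limiting map fixes $\bar y$. Its Jacobian there is symmetric, with eigenvalue $-2/(p-1)$ on $\mathbf 1$ and $(3-p)/(p-1)$ on $\mathbf 1^\perp$. For $p>3$ it is therefore a strict contraction on a small ball around $\bar y$. Every start with $y_0$ in that ball and $u_0$ small stays in the ball and has $y_t\to\bar y$. Then $u_{t+1}^{-\kappa}-u_t^{-\kappa}\to m^{2/p-1}\Gamma(z_a)/q$, which gives the same limit.

*Upper bound for $p\le3$.* Write a boundary point near $e_1$ as $v=(1-b,a)$ with $a\in\mathbb R^m$. Its unit normal $n$ is a positive multiple of $(1,\xi)$, where $\xi_i=\operatorname{sign}(a_i)|a_i|^{p-1}/(1-b)^{p-1}$. Up to factors $1+O(\|a\|^p)$,
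$$b=\|a\|_p^p/p,\qquad\|\xi\|_q^q=\|a\|_p^p,\qquad\langle n,v-e_1\rangle=\|a\|_p^p/q.\tag{17}$$
The inequality $\|a\|\le m^{1/2-1/p}\|a\|_p$ is tight on the diagonal. Hence $k=m^{1-p/2}$ and $S=m^{(p-2)/(p-1)}$, and Theorem 5 applies.

*Upper bound for $p>3$.* We use (14) and Lemma 9 with the origin moved to $e_1$; neither requires $k>1$. Here $\rho_j=\|x_j-e_1\|$.

In a slow window, write $v_j=(1-b_j,a_j)$ and $\zeta_j=\|a_j\|_p^p/\rho_j$. By Lemma 9(a), $\|v_j-e_1\|^{p-1}=O(\sqrt\eta)$. So (17) holds up to factors $1+O(\sqrt\eta)$, and
$$\|d_j\|\le\|a_j\|+b_j+\rho_j\le(1+O(\sqrt\eta))\,m^{1/2-1/p}\big(\rho_j(\zeta_j+\eta)\big)^{1/p}.$$
Inserting this and (17) into (14) gives
$$\delta_j\ge(1-O(\sqrt\eta))\,\varepsilon_t\,m^{2/p-1}\,\Gamma(\zeta_j+\eta).\tag{18}$$

Since $0<\gamma_j<1$, exact line search makes $n_{j+1}$ orthogonal to $v_j-x_{j+1}$. As $x_{j+1}=e_1-\rho_{j+1}n_{j+1}$, this says $\langle n_{j+1},v_j-e_1\rangle=-\rho_{j+1}$. If $j$ and $j+1$ both lie in the window, Young's inequality yields
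$$\rho_{j+1}\le b_j-\langle\xi_{j+1},a_j\rangle\le b_j+\frac{\|a_j\|_p^p}p+\frac{\|\xi_{j+1}\|_q^q}q.$$
By (17), this implies $2\zeta_j/p+\zeta_{j+1}/q\ge1-O(\sqrt\eta)$. Summing over the $N-1$ consecutive pairs shows that the mean of the $\zeta_j$ is at least $z_a-O(\sqrt\eta)$.

The function $\Gamma$ is convex. Indeed, with $r=2/p$ and $x=z/q$,
$$z^{2+r}\Gamma''(z)=r(1+r)-2r(1-r)x+(2-r)(1-r)x^2,$$
and this quadratic has discriminant $-8r(1-r)<0$. Moreover $\Gamma'(z_a)>0$, because $z_a>z_r$ for $p>3$. Bounding $\Gamma$ in (18) by its tangent at $z_a$ and summing gives
$$\log(h_t/h_{t+N})\ge\big(m^{2/p-1}\Gamma(z_a)-O(\sqrt\eta)\big)\eta.$$
Lemma 9(b) with $L=\mu=2$ now gives $\limsup T^qh_T\le m^{(p-2)/(p-1)}A_p$. ∎
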